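# Nondeterminism Is Not Enough: Robustly Complete Controller Synthesis for Stochastic Models with Constant Unknown Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Abstractions that treat a constant unknown parameter as nondeterminism allow it to change at every step. They may then certify probability zero for a task that can be accomplished with certainty. We remove this loss, up to an arbitrarily small disturbance margin, for ω-regular specifications over an infinite horizon.

We consider Lipschitz dynamics on a bounded domain, with a constant unknown parameter, bounded adversarial disturbances, and additive noise known up to a small ∞-Wasserstein error. Finitely many samples provide this knowledge, with any prescribed confidence, if the noise lives on a known box and its density has a known positive lower bound there. Our algorithm always terminates and returns a randomized, history-dependent controller. Its certified satisfaction probability is at most ε below what any controller can guarantee against slightly larger disturbances.

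The proof rests on a theorem for finite Markov decision processes with finitely many hidden environments, in which an adversary who knows the environment picks transition distributions from rational polytopes. We show that the parity value exists and can be approximated in exponential time, although finite-memory policies may be far from optimal.

## 1 Introduction

**Three kinds of uncertainty.** A drone with an unknown load faces random turbulence, gusts for which only a bound is available, and its own unknown mass. The first source of uncertainty is aleatoric and the other two are epistemic. However, a gust may differ at every step, whereas the mass stays fixed and can be learned in flight.

**Finite abstractions.** Badings, Romao, Abate, and Jansen (2023) cover all three sources for linear models and finite-horizon reach-avoid tasks. They enclose the possible successors in sets and use noise samples to build an interval Markov decision process (iMDP). Solving it yields a controller with a probably approximately correct (PAC) guarantee for every admissible parameter. They name nonlinear dynamics and safe learning as next steps.

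**Nondeterminism is not enough.** Their successor sets range over all parameter values anew at each step. The guarantee thus also covers an adversarially varying parameter, and no refinement recovers the resulting loss. In Sect. 6, we give a scalar model that can be kept safe forever, but fails almost surely under every controller once its parameter may vary. Closing this gap requires a controller that learns. It must weigh risk against information while the disturbances try to mislead it.

**Problem statement.** We ask whether this trade-off can be resolved automatically.

> **Problem.** From a stochastic model with a constant unknown parameter and an ω-regular specification, construct a controller and a certified satisfaction probability, valid for all parameters and disturbances. The certificate must be at most ε below what *any* controller can guarantee when the disturbance set is enlarged by a small prescribed margin.

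This is a quantitative form of *robust completeness* (Liu 2017).

**Hiding and testing.** We partition the parameter set along with the state space. The result is a finite family of robust MDPs, one of which is the true *environment*. Nature knows which one, and the controller does not. Over an infinite horizon, nature can force a transition infinitely often while leaking arbitrarily little information in total, even if no distribution shared by the environments permits that transition. We identify by linear programming the sets of successors on which nature can hide in this way. Every other set is exposed by a sequential test. This dichotomy leads to two results.

**1) Solving the finite model.** For finitely many environments with rational transition polytopes and a parity objective, the game has a value. An ε-approximation and an ε-optimal policy are computable in exponential time (Theorem 1). The policy runs through finitely many memoryless phases, monitored by tests with unbounded registers. Unbounded memory cannot be avoided (Proposition 1).

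**2) Robustly complete control.** We solve the problem for computable Lipschitz dynamics on a bounded domain with rectangular labeling, given an ∞-Wasserstein approximation of the noise (Theorem 2). For noise on a known box with a known positive lower density bound, samples suffice. Their number is independent of the specification, the dynamics, and ε.

**Contributions.** To our knowledge, Theorem 1 gives the first parity approximation algorithm for MDPs with both a hidden environment and adversarial transition probabilities. Theorem 2 gives the first robustly complete infinite-horizon synthesis method for stochastic models that exploits the constancy of an unknown parameter. These results concern what is computable, and we do not claim practical scalability.

### Related Work

**Complete abstractions.** Robust completeness is known for non-stochastic systems (Liu 2017) and has been extended to stochastic ones (Meng and Liu 2023). Gracia and Lahijanian (2026) prove asymptotic optimality for abstractions with set-valued transitions (Trevizan, Cozman, and de Barros 2007), which we also use. These methods do not learn a hidden constant during a run. Sadraddini and Belta (2017) partition the parameter set to obtain adaptive temporal logic controllers for non-stochastic systems.

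**Uncertain MDPs.** With one environment, our finite model is a robust MDP, for which quantitative parity analysis is available (Asadi et al. 2026). With singleton polytopes, it is a multi-environment MDP (Raskin and Sankur 2014). The parity value of the latter is approximable (Chatterjee et al. 2025), even in exponential space (Bordais and Raskin 2026). There, nature cannot choose how much a transition reveals. For general partially observable MDPs, already the reachability value is not approximable (Madani, Hanks, and Condon 2003).

**Incomplete information.** Describing guarantees by vectors goes back to Blackwell (1956) and Aumann and Maschler (1995). Ashok et al. (2020) approximate such sets of vectors for several reachability objectives under known dynamics. Rosenberg and Vieille (2000) study the maxmin of recursive games with one-sided information. In games with simultaneous moves, the value can fail to exist (Sorin 1984). We borrow from Mertens and Zamir (1971) the idea of comparing two value functions at an extremal point of their difference.

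## 2 Problem Statement

We write $\Delta(X)$ for the distributions on a finite set $X$, $\|\cdot\|$ for the Euclidean norm, and $\mathbb B=[-1,1]^n$. Inequalities and scalar functions act on vectors entrywise. For $X\subseteq\mathbb R^E$, let $h(X,p)=\sup_{x\in X}p\cdot x$, and let $X_F$ be the projection onto the coordinates $F\subseteq E$. Vectors in $\mathbb R^F$ are padded with zeros when needed.

### Stochastic Models with a Constant Parameter

From a rational initial state $x_0\in\mathcal Z$, the state evolves as

$$x_{k+1}=f(x_k,u_k,\alpha)+q_k+\eta_k. \tag{1}$$

Here $u_k\in\mathcal U$ is the input, $\alpha\in\Gamma$ is the constant unknown parameter, and $q_k\in\mathcal Q$ is the disturbance. The noise values $\eta_k$ are i.i.d. with law $\mu$.

**Assumption 1.** The sets $\mathcal U,\Gamma,\mathcal Q$ are nonempty rational polytopes, and $\mathcal Z\subset\mathbb R^n$ is a bounded half-open rational box. On $\mathcal Z\times\mathcal U\times\Gamma$, the map $f$ has a known Lipschitz constant and can be evaluated to any precision at rational points.

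This includes $f=A(\alpha)x+B(\alpha)u$ as in Badings et al. (2023), with rational data.

A distribution $\hat\mu$ with finitely many rational atoms and weights is *$\kappa$-close* to $\mu$ if some coupling of the two has $\|\eta-\hat\eta\|_\infty\le\kappa$ almost surely. We use the next assumption only to obtain such a $\hat\mu$ from samples.

**Assumption 2.** The law $\mu$ is supported on a known rational box, on which it has a density bounded below by a known positive constant.

### Synthesis Problem

The domain $\mathcal Z$ is divided into finitely many half-open rational boxes, each labeled by a letter. A run that leaves $\mathcal Z$ stops and emits the letter $\bot$ forever. The specification is a deterministic parity automaton over these letters. This covers safety, reach-avoid, and linear temporal logic.

**Definition 1.** A *controller* $c$ draws $u_k$ from a measurable kernel given $x_0,u_0,\dots,x_k$. An *$r$-adversary* draws $q_k\in\mathcal Q+r\mathbb B$ from a measurable kernel given $\alpha$, the past of the run, $u_k$, and $\eta_k$. Let $V_r(c)$ be the infimum of the satisfaction probability over all $\alpha\in\Gamma$ and all $r$-adversaries, and let $V_r^\star=\sup_cV_r(c)$.

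**Formal problem.** Given $r,\varepsilon>0$, find $c$ and $\lambda$ with $V_0(c)\ge\lambda\ge V_r^\star-\varepsilon$.

Unlike Badings et al., we allow controllers with memory and randomization.

### Multi-Environment Robust MDPs

**Definition 2.** A *multi-environment robust MDP* $\mathcal M$ consists of finite nonempty sets $S$, $Act$, and $E$ of states, actions, and environments, an initial state $s_I$, priorities $\chi:S\to\mathbb N$, and nonempty polytopes $\mathcal P_e(s,a)\subseteq\Delta(S)$.

Each polytope is given as a rational linear image of a polytope described by rational inequalities. The encoding length is $|\mathcal M|$. A run is *winning* if the largest priority that occurs infinitely often is even.

A *policy* $\sigma$ maps histories of states and actions to $\Delta(Act)$. By Kuhn's theorem, we may also let it use private random memory. A *strategy* $\tau_e$ of nature in environment $e$ maps each history ending in $(s,a)$ to an element of $\mathcal P_e(s,a)$. The policy observes neither $e$ nor the chosen distribution.

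Let $\Pr_s^{\sigma,\tau_e}$ be the probability of winning from $s$. A policy *secures* $y\in\mathbb R^E$ from $s$ if $\Pr_s^{\sigma,\tau_e}\ge y_e$ for all $e$ and $\tau_e$. For weights $p\in\mathbb R^E_{\ge0}$, define

$$v(s,p)=\inf_{(\tau_e)_{e\in E}}\ \sup_\sigma\ \sum_ep_e\Pr\nolimits_s^{\sigma,\tau_e}.$$

The lower and upper values are

$$\underline V=\sup_\sigma\min_e\inf_{\tau_e}\Pr\nolimits_{s_I}^{\sigma,\tau_e},\qquad \overline V=\inf_{p\in\Delta(E)}v(s_I,p).$$

Clearly $\underline V\le\overline V$.

## 3 Finite-State Abstraction

Fix a rational $\kappa>0$. All lemmas are proved in Appendix A.

### Noise Model

Under Assumption 2, divide the noise box into $I$ congruent cells with sides at most $\kappa/2$. The density bound gives a number $m>0$ such that every cell has probability at least $m$. Draw $N$ independent samples, move each to the center of its cell, and let $\hat\mu$ be the empirical distribution. The following elementary bound suffices; García Trillos and Slepčev (2015) give sharper rates.

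**Lemma 1.** *Under Assumption 2, if $N\ge(I\ln2+\ln(1/\beta))/(2m^2)$, then $\hat\mu$ is $\kappa$-close to $\mu$ with probability at least $1-\beta$.*

The sampling error thus acts as a small disturbance. It causes no loss of probability that could accumulate over time.

### States, Actions, and Environments

Partition $\mathcal Z$ into half-open rational boxes $\mathcal Z_s$ with sides at most $\kappa$, refining the labeling. Partition $\mathcal U$ into cells $\mathcal U_a$ and $\Gamma$ into cells $\Gamma_e$. By Assumption 1, we can make these finite partitions fine enough to compute rational vectors $f_{sae}$ with

$$\|f(x,u,\alpha)-f_{sae}\|_\infty\le\kappa\quad\text{on }\mathcal Z_s\times\mathcal U_a\times\Gamma_e. \tag{2}$$

The indices $s,a,e$ are the states, actions, and environments. One further absorbing state has the region $\mathbb R^n\setminus\mathcal Z$. Choose representatives $\bar x_s,\bar u_a,\bar\alpha_e$ of the cells, with $x_0$ representing its own cell.

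### Transition Polytopes

Let $\hat\mu$ have atoms $\hat\eta_j$ with weights $\hat\mu_j$. Let $\mathcal H_{saej}$ be the set of states whose region meets

$$f_{sae}+\hat\eta_j+\mathcal Q+2\kappa\mathbb B, \tag{3}$$

and put $\mathcal P_e(s,a)=\sum_j\hat\mu_j\,\Delta(\mathcal H_{saej})$. The abstraction $\mathcal M$ is the product of this model with the parity automaton. A policy induces a controller, which reports the region of $x_k$ and applies $\bar u_a$ when the policy chooses $a$.

**Lemma 2.** *Let Assumption 1 hold and let $\hat\mu$ be $\kappa$-close to $\mu$. If a policy secures $\lambda\mathbf1$ from $s_I$, its controller satisfies $V_0(c)\ge\lambda$. Moreover, $\underline V\ge V^\star_{5\kappa}$.*

It remains to solve an arbitrary multi-environment robust MDP.

## 4 Guarantees via Sequential Tests

### What Nature Can Hide

Fix a pair $(s,a)$ and a nonempty set $F\subseteq E$. For $B\subseteq S$, define the cone

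$$K(B)=\bigcap_{e\in F}\big\{\vartheta\,P|_{S\setminus B}:\ \vartheta\ge0,\ P\in\mathcal P_e(s,a)\big\}.$$

It contains the ways of leaving $B$ that all environments in $F$ share up to scale.

**Definition 3.** The *covert sets* at $(s,a)$ for $F$ form the smallest family that contains $\emptyset$ and, along with any $B$, contains $B\cup\operatorname{supp}\xi$ for every $\xi\in K(B)$.

**Example 1.** Consider three successors. The first environment allows the distributions $(\frac12,\frac12-y,y)$ and the second allows $(\frac12-y,\frac12,y)$, for $y\in[0,\frac12]$. The only shared distribution avoids the third successor. Nevertheless, the set of all three is covert. If nature takes $y=1/(j+j_0)$ at the $j$th visit, the third successor occurs infinitely often. The total information leaked is only of order $\sum_j(j+j_0)^{-2}$. ∎

**Lemma 3 (Hiding).** *Let $B\ne\emptyset$ be covert and $\nu>0$. There are $P_e^j\in\mathcal P_e(s,a)$, for $e\in F$ and $j\ge1$, supported on $B$, such that $\sum_jP_e^j(t)=\infty$ for all $t\in B$, and the product laws $\bigotimes_jP_e^j$ are pairwise within total variation distance $\nu$.*

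### What the Controller Can Detect

Where a covert set cannot be extended, the controller can bet against the environments.

**Lemma 4 (Bets).** *Let $B$ be an inclusion-maximal covert subset of $T\subseteq S$. There are vectors $b_e\in\mathbb Q^S$, for $e\in F$, that vanish on $B$, have encoding length polynomial in $|\mathcal M|$, and satisfy*

$$P\cdot b_e\le0\quad\text{for all }P\in\mathcal P_e(s,a),\qquad \sum_{e\in F}b_e(t)\ge1\quad\text{for all }t\in T\setminus B. \tag{4}$$

The bet $b_e$ has no expected gain in environment $e$, yet the bets jointly gain on every outcome in $T\setminus B$. Fix one solution for each choice of $(s,a,F,T,B)$. Let $U\ge1$ be an integer bounding all the norms $\|(b_e(t))_{e\in F}\|$, with $\log U$ polynomial in $|\mathcal M|$.

### Phases

Let $Y(t)\subseteq\mathbb R^E$, for $t\in S$, be sets of guarantees that are already available. A phase builds a new guarantee from them.

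**Definition 4.** A *phase over $Y$* consists of nonempty sets $F\subseteq E$ and $C\subseteq S$, a map $\pi:C\to Act$, sets $J_s\subseteq C$ for $s\in C$, a *target* $z\in\mathbb R^F$, and *exit vectors* $z^{s,t}\in Y(t)_F$ for $s\in C$ and $t\notin J_s$. It must satisfy three conditions.

- **(P1)** For all $s\in C$, $e\in F$, and $P\in\mathcal P_e(s,\pi(s))$, we have $\sum_{t\notin J_s}P(t)(z_e^{s,t}-z_e)\ge0$.
- **(P2)** For all $s\in C$ and $e\in F$, the restriction of $z$ to $F\setminus\{e\}$ lies in $Y(s)_{F\setminus\{e\}}$. This is void if $|F|=1$.
- **(P3)** Let $\emptyset\ne D\subseteq C$. For $s\in D$, let $B_s\subseteq J_s\cap D$ be nonempty and covert at $(s,\pi(s))$ for $F$. If the edges $s\to t$ with $t\in B_s$ make $D$ strongly connected, then the largest priority in $D$ is even.

During a phase, the policy plays $\pi$ and places the bets of Lemma 4. The phase ends upon a transition outside $J_s$, or when the bets reject an environment. Conditions (P1) and (P2) cover these two endings, and (P3) covers a phase that never ends.

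**Lemma 5 (Soundness of phases).** *Let $\nu_0\ge0$, and suppose $y-\nu_0\mathbf1$ can be secured from $t$ for all $t\in S$ and $y\in Y(t)$. If a phase over $Y$ has target $z\in[0,1]^F$, then for every $\nu>0$, the vector $z-(\nu_0+\nu)\mathbf1$ can be secured from every $s\in C$.*

## 5 Overall Synthesis Method

For rational $\varepsilon\in(0,1)$, set

$$\gamma=\Big\lceil\frac{|E|+4}{\varepsilon}\Big\rceil^{-1}\le\frac15,\qquad\theta=\frac{\gamma^4}{2000\,U^2},\qquad\delta=\theta^{|S|}.$$

A *grid point* is a vector in $\{0,\delta,2\delta,\dots,1\}^E$.

**1) Build the abstraction.** Construct $\mathcal M$ as in Sect. 3.

**2) Saturate with phases.** Keep a list $L(s)$ of grid points for each state, initially $\{0\}$, and let $Y(s)=\operatorname{conv}L(s)-\mathbb R^E_{\ge0}$. Search for a phase over $Y$ whose target is a grid point missing from $L(s)$ for some $s\in C$. Add the target to $L(s)$ and store the phase. Repeat until no such phase exists, and output

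$$\lambda=\max\{y:\ y\mathbf1\in Y(s_I)\}-\gamma.$$

**3) Run the controller.** To pursue a vector in $Y(s)$, dominate it by a convex combination of listed points. Draw one of these points and run its phase, or play arbitrarily if the point is $0$. When the phase ends, pursue the exit vector or the restricted target in the same way, using points listed before that phase was stored. Start with $(\lambda+\gamma)\mathbf1$.

### Correctness of the Method

Soundness follows from Lemma 5. For completeness, we must show that saturation cannot stop far below the upper value. We first describe that value by sets.

**Lemma 6.** *The set $W(s)=\{w\in[0,1]^E: p\cdot w\le v(s,p)\ \text{for all }p\ge0\}$ satisfies $h(W(s),p)=v(s,p)$ for $p\ge0$. Let $W(s,a)$ be the compact convex set of all $w\in[0,1]^E$ for which there are $w^t\in W(t)$ with*

$$w_e\le\sum_tP(t)\,w_e^t\quad\text{for all }e\in E,\ P\in\mathcal P_e(s,a). \tag{5}$$

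*If the first action is fixed to be $a$, the upper value for weights $p$ is $h(W(s,a),p)$. Moreover, $W(s)=\operatorname{conv}\bigcup_aW(s,a)$.*

Extreme points of these sets already carry most of the structure of a phase.

**Lemma 7 (Extreme guarantees).** *Let $\emptyset\ne T\subseteq S$, let $p\in\Delta(F)$ have positive entries, and put $H=\operatorname{conv}\bigcup_{s\in T}W(s)_F$. Let $w\ne0$ be an extreme point of $H$ that maximizes $p\cdot w$. Then $C=\{s\in T:w\in W(s)_F\}$ is nonempty. There are a map $\pi:C\to Act$, maximal covert subsets $J_s$ of $T$ at $(s,\pi(s))$, and vectors $w^{s,t}\in W(t)_F$, such that $J_s\subseteq C$ and (P1) and (P3) hold with target $w$ and exit vectors $w^{s,t}$.*

We apply this lemma where a regularized gap between $W$ and $Y$ is largest. A large gap would produce a phase that the algorithm has missed.

**Lemma 8 (Completeness of saturation).** *When step 2 stops, $v(s,p)\le h(Y(s),p)+(|E|+2)\gamma$ for all $s\in S$ and $p\in\Delta(E)$.*

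**Theorem 1 (Value and approximation).** *For every multi-environment robust MDP as in Definition 2, we have $\underline V=\overline V$. Given rational $\varepsilon\in(0,1)$, one can compute in time $2^{\operatorname{poly}(|\mathcal M|,\log(1/\varepsilon))}$ a number $\lambda\ge\overline V-\varepsilon$ and a finite program for a policy that secures $\lambda\mathbf1$ from $s_I$.*

*Proof.* Step 2 makes at most $n_0=|S|(1+1/\delta)^{|E|}$ additions. Apply Lemma 5 with $\nu=\gamma/n_0$. Mixing policies secures the corresponding convex combination. By induction, after $i$ additions every vector in $Y(s)$ is secured up to $i\nu$. Hence step 3 secures $\lambda\mathbf1$.

By separation, $\lambda+\gamma=\min_{p\in\Delta(E)}h(Y(s_I),p)$. Lemma 8 gives

$$\lambda\le\underline V\le\overline V\le\lambda+(|E|+3)\gamma\le\lambda+\varepsilon.$$

Since $\varepsilon$ is arbitrary, the two values agree.

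The number $\log(1/\delta)$ is polynomial in $|\mathcal M|$ and $\log(1/\varepsilon)$. Thus there are only exponentially many additions and choices of $(F,C,\pi,(J_s),z)$. The vertices of the polytopes, the covert sets, and the bets can be computed in exponential time by enumeration and linear programming. Condition (P3) is checked by enumeration. Conditions (P1) and (P2) are linear programs of exponential size in the weights of the listed points. ∎

By Lemma 6, the infimum defining $\overline V$ is attained. So there is a least favorable prior on the environment. With this prior and a suitable disturbance strategy, nature gives up arbitrarily little by announcing both.

**Theorem 2 (Robustly complete synthesis).** *Consider model (1) under Assumption 1, a specification as in Sect. 2, and rationals $\kappa>0$ and $\varepsilon\in(0,1)$. If $\hat\mu$ is $\kappa$-close to $\mu$, the method terminates and returns a controller $c$ and a number $\lambda$ with*

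$$V_0(c)\ \ge\ \lambda\ \ge\ V^\star_{5\kappa}-\varepsilon. \tag{6}$$

*If Assumption 2 holds and $\hat\mu$ is built from samples as in Lemma 1, the method always terminates, and (6) holds with probability at least $1-\beta$ over the samples.*

*Proof.* Apply Theorem 1 to the abstraction, and use Lemmas 1 and 2. ∎

Taking $\kappa=r/5$ solves the formal problem. The confidence event depends only on the noise samples, so it serves all specifications, parameters, and adversaries simultaneously.

## 6 Examples

### A Constant Parameter Can Decide Safety

Consider $x_{k+1}=\alpha x_k+u_k+\eta_k$, with $x_0=0$, $\alpha\in[-2,2]$, $|u_k|\le55$, and noise uniform on $[-1,1]$. The task is to stay in $[-25,25)$ forever.

**A varying parameter gives probability zero.** Choosing $\alpha_k=\pm2$ ensures $|\alpha_kx_k+u_k|\ge2|x_k|$. With conditional probability at least $1/4$, we then have $|x_{k+1}|\ge2|x_k|+1/2$. Six such steps in a row leave the domain, so every controller fails almost surely.

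**A constant parameter gives probability one.** Allow an extra disturbance $|q_k|\le1$. Apply zero input up to and including the first time $j$ with $|x_j|\ge4$. Then $|x_j|\le10$ and $|x_{j+1}|\le22$, and $\hat\alpha=x_{j+1}/x_j$ is within $1/2$ of $\alpha$. From then on, $u_k=-\hat\alpha x_k$ is admissible and gives $|x_{k+1}|\le|x_k|/2+2$. Thus $V_1^\star=1$, and Theorem 2 with $\kappa=1/5$ certifies at least $1-\varepsilon$.

### Finite Memory Is Not Enough

**Proposition 1.** *There is a multi-environment robust MDP with four states, two environments, and value $1$, in which no finite-memory policy guarantees more than $1/2$. This holds even with randomized actions and memory updates.*

*Proof.* Take a state $s$ of priority 1, a state $s'$ of priority 2, a winning sink, and a losing sink. In $s$ and $s'$, the action *wait* leads to $\{s,s'\}$, with an arbitrary distribution in environment 1 and the uniform one in environment 2. The action *guess* leads to the winning sink in environment 1 and to the losing sink in environment 2. The initial state is $s'$.

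Guess once a block of visits to $s$ that began at time $k$ reaches length $k+l$. This always wins in environment 1. In environment 2, it loses with probability $O(2^{-l})$. The value is therefore $1$.

Now let a finite-memory policy win with probability $y$ in environment 2. There, state and memory form a finite Markov chain. With probability $y$, it enters a closed class in which the policy waits forever. This class is closed under both outcomes of *wait*. In environment 1, nature imitates environment 2 for a long time and then produces only $s$. The policy loses with probability arbitrarily close to $y$ or higher. Its guarantee is thus at most $\min(y,1-y)$. ∎

## 7 Conclusions and Future Work

Under our assumptions, a controller that learns a constant parameter while meeting an ω-regular specification can be synthesized automatically. It is optimal up to arbitrarily small tolerances in probability and disturbance size.

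**Scope.** Completeness is relative to $V^\star_{5\kappa}$, whose adversary sees the current noise. We do not claim that $V_r^\star$ tends to $V_0^\star$ as $r\downarrow0$. Assumption 2 is also stronger than what Badings et al. need for finite-horizon soundness.

**Scalability.** The running time is exponential in the size of the abstraction. Generating phases on demand and refining the parameter partition adaptively are natural next steps.

## References

- Asadi, A.; Chatterjee, K.; Kafshdar Goharshady, E.; Karrabi, M.; Montaseri, A.; Shafiee, A. 2026. Quantitative analysis of ω-regular robust MDPs. arXiv:2608.25968.
- Ashok, P.; Chatterjee, K.; Křetínský, J.; Weininger, M.; Winkler, T. 2020. Approximating values of generalized-reachability stochastic games. *LICS*.
- Aumann, R.; Maschler, M. 1995. *Repeated Games with Incomplete Information*. MIT Press.
- Badings, T.; Romao, L.; Abate, A.; Jansen, N. 2023. Probabilities are not enough: Formal controller synthesis for stochastic dynamical models with epistemic uncertainty. *AAAI*. arXiv:2210.05989.
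- Blackwell, D. 1956. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*
- Bordais, B.; Raskin, J.-F. 2026. Multi-environment MDPs with prior and universal semantics. arXiv:2602.10938.
- Chatterjee, K.; Doyen, L.; Raskin, J.-F.; Sankur, O. 2025. The value problem for multiple-environment MDPs with parity objective. arXiv:2504.15960.
- Chatterjee, K.; Jurdziński, M.; Henzinger, T. 2004. Quantitative stochastic parity games. *SODA*.
- García Trillos, N.; Slepčev, D. 2015. On the rate of convergence of empirical measures in ∞-transportation distance. *Canad. J. Math.*
- Gracia, I.; Lahijanian, M. 2026. On the optimality of uncertain MDP abstractions. arXiv:2604.13377.
- Liu, J. 2017. Robust abstractions for control synthesis: Completeness via robustness for linear-time properties. *HSCC*.
- Madani, O.; Hanks, S.; Condon, A. 2003. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artif. Intell.*
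- Meng, Y.; Liu, J. 2023. Robustly complete finite-state abstractions for control synthesis of stochastic systems. *IEEE Open J. Control Syst.*
- Mertens, J.-F.; Zamir, S. 1971. The value of two-person zero-sum repeated games with lack of information on both sides. *Int. J. Game Theory*.
- Raskin, J.-F.; Sankur, O. 2014. Multiple-environment Markov decision processes. *FSTTCS*.
- Rosenberg, D.; Vieille, N. 2000. The maxmin of recursive games with incomplete information on one side. *Math. Oper. Res.*
- Sadraddini, S.; Belta, C. 2017. Formal methods for adaptive control of dynamical systems. *CDC*.
- Sorin, S. 1984. "Big match" with lack of information on one side (part I). *Int. J. Game Theory*.
- Trevizan, F.; Cozman, F.; de Barros, L. 2007. Planning under risk and Knightian uncertainty. *IJCAI*.

## Appendix A: Proofs

### Proof of Lemma 1 (Noise Model)

By Hoeffding's inequality and a union bound, with probability at least $1-2^I\exp(-2Nm^2)\ge1-\beta$, every union $X$ of cells satisfies $\hat\mu(X)\le\mu(X)+m$.

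Let $X^+$ consist of $X$ and its adjacent cells. If $X$ is nonempty and proper, $X^+$ contains an additional cell. Hence $\hat\mu(X)\le\mu(X^+)$ for all $X$. By the max-flow min-cut theorem, the two laws have a coupling whose points lie in equal or adjacent cells. Their distance in the maximum norm is at most $\kappa$. ∎

### Proof of Lemma 2 (Abstraction)

Use the coupling to attach an index $j_k$ to each $\eta_k$, such that the pairs are i.i.d., $j_k$ has weights $\hat\mu_j$, and $\|\eta_k-\hat\eta_{j_k}\|_\infty\le\kappa$. We omit the automaton component, which is determined by the regions visited.

**Soundness.** Fix $\alpha\in\Gamma_e$ and a $0$-adversary. If $x_k\in\mathcal Z_s$ and the action is $a$, then by (2), $x_{k+1}$ lies in the set (3) with $j=j_k$. The index $j_k$ is independent of the abstract history up to that action. So the conditional law of the next region, given this history, belongs to $\mathcal P_e(s,a)$. These conditional laws define a strategy $\tau_e$ under which the abstract run has the same law. The satisfaction probability is therefore at least $\lambda$.

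**Completeness.** Given a controller $c$, define a policy that feeds it the representatives $\bar x_s$ and plays the index $a$ of the cell containing its input $u$. Fix $e$ and $\tau_e$. We construct a $5\kappa$-adversary for the parameter $\bar\alpha_e$.

When $\tau_e$ prescribes $\sum_j\hat\mu_jP_j$ with $P_j\in\Delta(\mathcal H_{saej})$, the adversary draws $j$ from the coupling given $\eta_k$, and then draws $t\sim P_j$. The region of $t$ contains a point $y$ of the set (3). By (2),

$$y-f(\bar x_s,u,\bar\alpha_e)-\eta_k\in\mathcal Q+4\kappa\mathbb B.$$

If $t$ is the absorbing state, the adversary moves the state to $y$. Otherwise it moves the state to $\bar x_t$, which is within $\kappa$ of $y$. The concrete and abstract label sequences have the same law, so the policy wins with probability at least $V_{5\kappa}(c)$. ∎

### Proof of Lemma 3 (Hiding)

Choose a chain $\emptyset=B_0\subsetneq\dots\subsetneq B_l=B$ with $B_i\setminus B_{i-1}=\operatorname{supp}\xi_i$ and $\xi_i\in K(B_{i-1})$. Let $M_{i,e}$ be a positive multiple of an element of $\mathcal P_e(s,a)$ that agrees with $\xi_i$ outside $B_{i-1}$. It vanishes outside $B_i$. Put

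$$d_i=1-3^{1-i},\qquad M_e^j=\sum_{i=1}^lj^{-d_i}M_{i,e},$$

and let $P_e^j$ be $M_e^j$ normalized to mass one. By convexity, $P_e^j\in\mathcal P_e(s,a)$. Since $d_1=0$, the normalizing constants are bounded above and away from zero.

For $t\in B_i\setminus B_{i-1}$, we have

$$M_e^j(t)=j^{-d_i}\xi_i(t)+O(j^{-d_{i+1}}),$$

with a nonnegative remainder. As $d_i<1$, this gives $\sum_jP_e^j(t)=\infty$. It also gives, for $e,e'\in F$,

$$\Big(\sqrt{M_e^j(t)}-\sqrt{M_{e'}^j(t)}\Big)^2=O(j^{d_i-2d_{i+1}})=O(j^{-1-3^{-i}}).$$

Nonzero vectors satisfy $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|x\|$. Hence the squared Hellinger distances $\|(P_e^j)^{1/2}-(P_{e'}^j)^{1/2}\|^2$ are summable in $j$. Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation. Discarding sufficiently many initial terms proves the claim. ∎

### Proof of Lemma 4 (Bets)

It suffices to impose the first condition of (4) at the vertices. This gives a finite linear system in the variables $b_e(t)$ with $t\notin B$.

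If the system were infeasible, Farkas' lemma would give a nonzero $\xi\ge0$ supported on $T\setminus B$ that, for every $e\in F$, is a nonnegative combination of the restricted vertices $P|_{S\setminus B}$ of $\mathcal P_e(s,a)$. Then $\xi\in K(B)$, contradicting the maximality of $B$.

The system has at most $|S||E|$ variables, and each inequality has polynomial encoding length. By Cramer's rule, a minimal face of its solution set contains a point of polynomial encoding length. ∎

### Proof of Lemma 5 (Soundness of Phases)

**Tests.** For each $s\in C$ and each $B\subseteq J_s$ that is not covert at $(s,\pi(s))$, choose a maximal covert $B'\subsetneq B$. Take the bets of Lemma 4 for $B'$ inside $B$. Scale them by a small positive rational so that $|b_e(t)|\le1/2$ everywhere and

$$\prod_{e\in F}(1+b_e(t))>1\quad\text{for }t\in B\setminus B'.$$

On $B'$, this product equals one. For each such $(s,B)$ and each $e\in F$, keep a register

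$$R_0^e=0,\qquad R_{k+1}^e=(R_k^e+2^{-k-1})\big(1+\mathbf1_{\{s_k=s\}}\,b_e(s_{k+1})\big),$$

where $k$ counts the steps of the phase.

The policy plays $\pi$. Upon a transition from $s$ to $t\notin J_s$, it switches to a policy for $z^{s,t}$. Otherwise, if a register of some $e'$ exceeds $|S|2^{|S|}/\nu$, it *rejects* one such $e'$ and switches to a policy provided by (P2).

In environment $e$, by (4), each process $R_k^e+2^{-k}$, stopped at the end of the phase, is a nonnegative supermartingale with initial value one. By Ville's maximal inequality and a union bound, the true environment is rejected with probability at most $\nu$.

**An endless phase wins.** Suppose the phase never ends, so that all registers stay bounded. Let $D$ be the set of states visited infinitely often. For $s\in D$, let $B_s\subseteq J_s\cap D$ be the set of states that follow $s$ infinitely often. These edges make $D$ strongly connected.

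Suppose some $B_s$ is not covert, and consider the product over $e\in F$ of the registers for $(s,B_s)$. It is positive after the first step. Eventually only states in $B_s$ follow $s$, and from then on the product never decreases. Infinitely often, it grows by at least a fixed factor greater than one. This contradicts boundedness. Hence all $B_s$ are covert, and the run is winning by (P3).

**The guarantee.** Fix $e\in F$ and $\tau_e$. Let $X=z_e^{s,t}$ if the phase exits through $(s,t)$, and $X=z_e$ otherwise. Summing (P1) over time gives $\mathbb E[X]\ge z_e$. After an exit or the rejection of another environment, the conditional winning probability is at least $X-\nu_0$. In an endless phase, it is $1\ge z_e$. The remaining case has probability at most $\nu$ and $X\le1$. The total winning probability is thus at least $z_e-\nu_0-\nu$. For $e\notin F$, the claim is trivial. ∎

### Proof of Lemma 6 (Upper Value)

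The function $v(s,\cdot)$ is monotone and positively homogeneous, with $0\le v(s,p)\le\sum_ep_e$. It is also subadditive. Indeed, given strategies for $p$ and $p'$, nature mixes them in environment $e$ in the ratio $p_e:p'_e$. This mixture is equivalent to an admissible strategy because the polytopes are convex.

Thus $p\mapsto v(s,\max(p,0))$ is a finite sublinear function on $\mathbb R^E$. It is the support function of the set of linear functionals below it, and this set is $W(s)$.

After the first action $a$, nature chooses distributions $(P_e)_e$ and a separate continuation for each successor. The best reply decomposes in the same way. The upper value after $a$ is therefore

$$\min_{(P_e)}\sum_tv\big(t,(p_eP_e(t))_e\big)=\min_{(P_e)}\ \max_{w^t\in W(t)}\sum_{e,t}p_eP_e(t)w_e^t=h(W(s,a),p),$$

where the last step uses the minimax theorem for bilinear functions on compact convex sets.

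Nature answers each first action separately, so $v(s,p)=\max_ah(W(s,a),p)$. Both $W(s)$ and $\operatorname{conv}\bigcup_aW(s,a)$ are compact, convex, and downward closed within $[0,1]^E$. Their support functions agree for $p\ge0$, so the sets are equal. ∎

### Proof of Lemma 7 (Extreme Guarantees)

Since $p$ has positive entries, no other point of $H$ dominates $w$. Together with extremality, this gives:

> (†) If a convex combination of points of $H$ is at least $w$, then every point with positive weight equals $w$.

In particular, $C\ne\emptyset$. Call an action $a$ *conserving* at $s\in C$ if $w\in W(s,a)_F$. By Lemma 6 and (†), every $s\in C$ has a conserving action.

**Covert transitions preserve $w$.** Let $a$ be conserving at $s$, with witnesses $w^t\in W(t)_F$ from (5). We claim that $w^t=w$ on every covert subset of $T$, and use induction along Definition 3.

Suppose the claim holds on $B$, and let $\xi\in K(B)$ be nonzero with support in $T$. The terms with $t\in B$ cancel from (5), so $\sum_{t\notin B}P(t)(w_e^t-w_e)\ge0$ for all $e\in F$ and $P\in\mathcal P_e(s,a)$. For each $e$, the vector $\xi$ is a positive multiple of some $P|_{S\setminus B}$. Hence $\sum_{t\notin B}\xi(t)(w^t-w)\ge0$, and (†) extends the claim to $\operatorname{supp}\xi$.

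Consequently, every covert subset of $T$ at $(s,a)$ lies in $C$. Moreover, (P1) holds for any conserving $\pi$ and any maximal covert subsets $J_s$ of $T$. It remains to choose $\pi$ so that (P3) holds.

**An auxiliary game.** Consider the following finite parity game on $C$. The controller picks a conserving action. Nature picks a nonempty covert subset of $T$, and the next state is uniform on this subset. If no such subset exists, the play moves to a winning sink.

In every finite turn-based stochastic parity game, both players have deterministic memoryless strategies that are optimal from all states (Chatterjee, Jurdziński, and Henzinger 2004). If all states have value one, the controller's optimal strategy satisfies (P3). Indeed, a violation would let nature win almost surely from $D$.

Otherwise, the Markov chain induced by the two optimal strategies has a losing bottom component. Thus some $s_0\in C$ has value zero. Let $B(s,a)$ denote nature's optimal choices. Against them, the controller cannot reach the winning sink from $s_0$. Nor can it reach an end component (a closed, strongly connected set of state-action pairs) whose largest priority is even. We show that this contradicts $w\in W(s_0)_F$.

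**Nature holds the payoff below $w$.** Let $H'$ be the union of $\{0\}$ and all sets $W(s,a)_F$ with $s\in C$ and $a$ not conserving. This is a compact subset of $H$ that omits $w$. By (†), no point of $\operatorname{conv}H'$ dominates $w$. Separation gives $p'\in\Delta(F)$ with

$$p'\cdot w>h(H',p')\ge0.$$

Fix $\nu>0$ and start $\mathcal M$ in $s_0$. While all actions are conserving, nature answers the $j$th use of $(s,a)$ with the distribution $P_e^j$ of Lemma 3 for $B(s,a)$, at accuracy $\nu/(|S||Act|)$. Equivalently, it draws an independent infinite list of successors for each pair in advance. The joint laws of these lists in any two environments of $F$ are within total variation distance $\nu$.

By the second Borel–Cantelli lemma, each list almost surely contains every element of $B(s,a)$ infinitely often. If all actions are conserving, the pairs used infinitely often thus form a reachable end component of the auxiliary game, and the run loses.

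Now let $\rho$ be a history that ends with the first non-conserving pair $(s,a)$. Let $n_e(\rho)$ be the product of nature's transition probabilities along $\rho$ in environment $e$. It does not depend on the policy. By Lemma 6, nature can continue so that the payoff with weights $p''=(p'_en_e(\rho))_e$ is at most $h(H',p'')+\nu\sum_ep''_e$.

Fix any policy and any $e_0\in F$. Let $\mathbb P_e(\rho)$ be the probability of $\rho$ in environment $e$. It equals $n_e(\rho)$ times a factor independent of $e$. The $p'$-weighted winning probability is therefore at most

$$\nu+\sum_\rho\max_{x\in H'}\sum_ep'_e\mathbb P_e(\rho)x_e\ \le\ \nu+h(H',p')+\sum_ep'_e\sum_\rho\big(\mathbb P_e(\rho)-\mathbb P_{e_0}(\rho)\big)^+\ \le\ h(H',p')+2\nu.$$

Letting $\nu\to0$ gives $v(s_0,p')<p'\cdot w$, the required contradiction. ∎

### Proof of Lemma 8 (Completeness of Saturation)

**Step 1: Curving the computed sets.** Let $\varphi(x)=(\exp(\gamma x)-1)/\gamma$. This function is convex and increasing, with $\varphi(0)=0$ and $\varphi(x)\ge x$. Define

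$$Z(s)=\{z\in\mathbb R^E:\varphi(z)\in Y(s)\}\subseteq Y(s).$$

The set $Z(s)$ is closed, convex, and downward closed, and it contains $0$. Like $Y(s)$, it is preserved when any coordinates are replaced by zero. Hence, for $p\ge0$, the supremum $h(Z(s),p)$ is attained in $[0,1]^E$. For $z\in\mathbb R^F$, we also have

$$z\in Z(s)_F\iff\varphi(z)\in Y(s)_F\iff p\cdot z\le h(Z(s),p)\ \text{ for all }p\in\Delta(F). \tag{7}$$

**Step 2: The largest gap.** The function

$$G(s,p)=v(s,p)-h(Z(s),p)+\gamma\|p\|^2-\gamma|\operatorname{supp}p|$$

is upper semicontinuous on $S\times\Delta(E)$. Let it attain its maximum $G^*$ at $(s^*,p^*)$, and put $F=\operatorname{supp}p^*$. If $G^*<2\gamma$, the lemma follows from $Z(s)\subseteq Y(s)$. We assume $G^*\ge2\gamma$ and derive a contradiction.

First,

$$p_e^*\ge\gamma/3\quad\text{for }e\in F. \tag{8}$$

This is clear if $|F|=1$. Otherwise, delete coordinate $e$ from $p^*$ and renormalize. Each of the two support functions changes by at most $p_e^*$, and $\|p^*\|^2$ changes by at most $2p_e^*$. The last term of $G$ increases by $\gamma$. Maximality gives $\gamma\le(2+2\gamma)p_e^*$, which implies (8).

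Define the offset $o=2\gamma p^*-(G^*+\gamma\|p^*\|^2+\gamma|F|)\mathbf1\in\mathbb R^F$. Since $G^*+\gamma|F|\le1+\gamma$ and $2p_e^*\le\|p^*\|^2+1$, its entries lie in $[-2,-2\gamma]$. For all $t\in S$ and $p\in\Delta(F)$, the inequality $G(t,p)\le G^*$ reads

$$h(Z(t),p)\ge v(t,p)+p\cdot o+\gamma\|p-p^*\|^2+\gamma\big(|F|-|\operatorname{supp}p|\big). \tag{9}$$

Let $\ell_t=h(Z(t),p^*)-v(t,p^*)-p^*\cdot o\ge0$ be the slack at $p^*$. As $\ell_{s^*}=0$, one of the $|S|$ intervals $(\theta^{j+1},\theta^j]$, for $0\le j<|S|$, contains no $\ell_t$. Write it as $(\theta\zeta,\zeta]$, so that $\zeta\le1$ and $\delta\le\theta\zeta$. Put

$$T=\{t:\ell_t\le\theta\zeta\}.$$

Then $s^*\in T$, and $\ell_t>\zeta$ for $t\notin T$.

**Step 3: States outside $T$ have slack for all weights.** Let $t\notin T$ and $w'\in W(t)_F$, and put $y=w'+o$. We claim that

$$h(Z(t),p)\ge p\cdot y+\gamma^3\zeta/64\quad\text{for all }p\in\Delta(F). \tag{10}$$

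If $\|p-p^*\|\ge\gamma\sqrt\zeta/8$, this follows from (9). Otherwise, (8) gives $p_e\ge\gamma/5$ on $F$.

By (7) and (9), $y\in Z(t)_F$. Let $y'\in Z(t)_F\cap[0,1]^F$ attain $h(Z(t),p^*)$, and put $d=y'-y$. Then $p^*\cdot d\ge\ell_t>\zeta$ and $|d_e|\le3$. By convexity of $Y(t)$, the set $Z(t)_F$ contains

$$\varphi^{-1}\Big(\frac{\varphi(y)+\varphi(y')}2\Big)=y+\frac d2+\frac1\gamma\ln\cosh\frac{\gamma d}2\ \ge\ y+\frac d2+\frac{\gamma d^2}{16}.$$

Here we used $\ln\cosh x\ge x^2/4$ for $|x|\le1$. Therefore

$$h(Z(t),p)-p\cdot y\ \ge\ \frac\zeta2-\frac{\gamma\sqrt\zeta}{16}\|d\|+\frac{\gamma^2}{80}\|d\|^2\ \ge\ \frac\zeta2-\frac{5\zeta}{64},$$

which proves (10).

**Step 4: An improving phase over $Z$.** Let $w$ be an extreme point of $\operatorname{conv}\bigcup_{s\in T}W(s)_F$ that maximizes $p^*\cdot w$. It is nonzero, because $p^*\cdot w\ge v(s^*,p^*)\ge G^*>0$. Lemma 7 provides $C$, $\pi$, $J_s$, and $w^{s,t}$. For $s\in C$, we have $v(s,p^*)=p^*\cdot w$.

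For each $s\in C$, take the bets of Lemma 4 for $J_s$ inside $T$, and set $\tilde b^{s,t}=(b_e(t)/p_e^*)_{e\in F}$. By (8), $\|\tilde b^{s,t}\|\le3U/\gamma$. By (4), $p^*\cdot\tilde b^{s,t}\ge1$ for $t\in T\setminus J_s$. Define

$$g=4\theta\zeta=\frac{\gamma^4\zeta}{500\,U^2},\qquad z=w+o+g\mathbf1,\qquad z^{s,t}=w^{s,t}+o+g\mathbf1-2g\,\tilde b^{s,t}.$$

We check that these data form a phase over $Z$. Condition (P3) comes from Lemma 7. Condition (P1) follows from Lemma 7 and (4), since the bets vanish on $J_s$. For (P2), let $s\in C$ and $p\in\Delta(F\setminus\{e\})$. Then (9) gives $h(Z(s),p)\ge p\cdot(w+o)+\gamma\ge p\cdot z$, and (7) applies.

It remains to show that $z^{s,t}\in Z(t)_F$. Let $p\in\Delta(F)$. For $t\in T\setminus J_s$,

$$g-2g\,p\cdot\tilde b^{s,t}\ \le\ -g+\frac{6gU}\gamma\|p-p^*\|\ \le\ -g+\frac{9g^2U^2}{\gamma^3}+\gamma\|p-p^*\|^2\ \le\ \gamma\|p-p^*\|^2,$$

so (9) gives $p\cdot z^{s,t}\le h(Z(t),p)$. For $t\notin T$,

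$$g-2g\,p\cdot\tilde b^{s,t}\ \le\ \frac{7gU}\gamma\ \le\ \frac{\gamma^3\zeta}{64},$$

so (10) gives the same conclusion. In both cases, membership follows from (7).

**Step 5: The algorithm would have found this phase.** The entries of $z$ lie in $[-2,1-\gamma]$, and $\varphi(1-\gamma)\le(1-\gamma)+\gamma(1-\gamma)^2\le1$.

Apply the convex nondecreasing function $\max(\varphi,0)$ to the target and all exit vectors. The subgradient inequality at $z_e$ shows that (P1) is preserved. By (7), we obtain a phase over $Y$ with target in $[0,1]^F$. Rounding this target down to the grid preserves (P1)–(P3).

Saturation has stopped, so the rounded target belongs to $L(s)$ for every $s\in C$. Hence $\varphi(z)-\delta\mathbf1\in Y(s)_F$. Since $\varphi'\ge1/2$ on $[-3,\infty)$, it follows that $z-2\delta\mathbf1\in Z(s)_F$. Thus, for $s\in C$,

$$\ell_s\ \ge\ p^*\cdot z-2\delta-p^*\cdot w-p^*\cdot o\ =\ g-2\delta\ \ge\ 2\theta\zeta.$$

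This contradicts $\emptyset\ne C\subseteq T$. Therefore $G^*<2\gamma$, which proves the lemma. ∎
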